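# Backward Stability and Sample Complexity of Risk Averse Stationary Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro and Cheng argued that the Sample Average Approximation (SAA) of a stationary control problem reaches a given relative error with a sample size $N$ that does not grow as the discount factor $\gamma$ tends to one. We examine this assertion for nested mean–AV@R with risk weight $\lambda$, without convexity or ergodicity. We assume bounded costs, bounded drift, Lipschitz dependence on the noise, and light tailed noise that smooths the transitions and can move the state in every feasible direction. We prove that, uniformly in $\gamma\in[1/2,1)$, sampling changes the normalized optimal value no more than a small shift of $\lambda$ does, up to a small additive term. Hence the expected relative error, averaged over $\lambda\in[0,\bar\lambda]$ with $\bar\lambda<1$, has a bound independent of $\gamma$. The bound is of order $N^{-1/2}$ for scalar or integer noise, and $N^{-1/d}$ for noise of dimension $d\ge3$. A slower bound, also independent of $\gamma$, holds for policies computed from an interpolated SAA problem with slightly increased $\lambda$. The averaging cannot be dropped, since any prescribed $\lambda$ may require $N$ of order $(1-\gamma)^{-1}$. In the risk neutral case this happens for one fixed problem, along a sequence $\gamma\uparrow1$, even on average over the mean of its Gaussian noise.

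**Key Words:** optimal control, Sample Average Approximation, discount factor, nested risk measures, Bellman equation, backward error

## 1 Introduction

We study the stationary control problem

$$\begin{array}{cl}\min\limits_{u_t\in\mathcal U}&\mathcal R_\lambda\Big[c(x_0,u_0,\xi_0)+\gamma\,\mathcal R_\lambda\big[c(x_1,u_1,\xi_1)+\cdots\mid\xi_0\big]\Big]\\ \text{s.t.}&x_{t+1}=F(x_t,u_t,\xi_t),\end{array}\tag{1.1}$$

where

$$\mathcal R_\lambda:=(1-\lambda)\mathbb E+\lambda\,\mathsf{AV@R}_\alpha ,\qquad \alpha\in(0,1).$$

The states lie in a closed set $\mathcal X\subset\mathbb R^n$ and the controls in a compact set $\mathcal U\subset\mathbb R^m$. The vectors $\xi_t$ are iid with distribution $P$ on a closed set $\Xi\subset\mathbb R^d$. Throughout, $c$ and $F$ are continuous, $0\le c\le1$ and $\gamma\in[1/2,1)$. The choice $\lambda=0$ gives the risk neutral problem.

Put $H:=(1-\gamma)^{-1}$. Let $V_\lambda(x)\in[0,H]$ be the value function, and let $v_\lambda:=V_\lambda/H$. The SAA method replaces $P$, at all stages, by the empirical measure $\hat P_N$ of one iid sample of size $N$. This produces $\hat V_\lambda$ and $\hat v_\lambda$. We call $|\hat v_\lambda(x)-v_\lambda(x)|$ the *relative error*.

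Shapiro and Cheng [11] concluded that this error is insensitive to $\gamma$, with or without risk aversion. Their evidence was a heuristic Central Limit Theorem (CLT), an explicitly solvable inventory model, and experiments. Rigorous risk neutral CLTs have since been proved for a fixed horizon [7] and for a fixed discount factor [3]. They do not control the limit $\gamma\uparrow1$.

General finite sample bounds point the other way. For a given relative error they require $N$ of order $H$ in risk neutral problems [2, 13], and of order $H^2$ for nested AV@R [4]. The papers [2, 4] concern finite Markov decision processes and contain matching worst case lower bounds. Bounds free of $H$ are known when the model has its own time scale. Examples are the span of the bias function together with a transient time [16], and the inverse radius of an ambiguity set that permits jumps to every state [14].

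We show that no such time scale is needed if a small set of risk weights is excluded. Under conditions (A1)–(A4) below, which concern a single transition of the system, we prove that

$$v_{\lambda-s}(x)-s\ \le\ \hat v_\lambda(x)\ \le\ v_{\lambda+s}(x)+s.\tag{1.2}$$

Here $s$ is a constant times a weighted Wasserstein distance between $\hat P_N$ and $P$. Once $s$ is small, (1.2) holds simultaneously for all $\gamma$, all $x$ and all $\lambda\in[0,\bar\lambda]$, where $\bar\lambda<1$ is fixed. In the terminology of numerical analysis, SAA is backward stable uniformly in $\gamma$. The conditions require bounded drift, Lipschitz dependence on the noise, and nondegenerate, smoothing, light tailed noise. The system may be nonconvex, null recurrent or transient, and the oscillation of $V_\lambda$ may be of order $H$.

The function $\lambda\mapsto v_\lambda(x)$ is nondecreasing with values in $[0,1]$, so it can be steep only on a small set. Thus (1.2) proves the conclusion of [11], for this class of systems, for most risk weights. The exceptional weights may depend on $\gamma$ and $x$. We show that they do occur, and that $\lambda=0$ can be one of them. Our constants can be very large in high dimension, and $\lambda=1$ is not covered.

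Absorbing sampling error into an ambiguity set is a standard device of distributionally robust optimization (e.g., [8]). For continuous noise it cannot be applied here state by state, because $\hat P_N$ is singular with respect to $P$. Instead, we compensate the sampling error at one state by the risk premium at other states. The guiding idea resembles the Aizenman–Grimmett argument in percolation [1]. The implementation borrows the exponential barrier of Hopf's lemma [6] and the selection of doubling points [9] from elliptic equations.

Section 2 proves (1.2) and derives bounds for optimal values and policies. Section 3 verifies the assumptions for capacitated inventory networks. Section 4 gives the lower bounds.

## 2 General analysis

Fix $\bar\lambda\in(0,1)$, and put $b:=(1-\bar\lambda)/2$ and $J:=[-\alpha/2,\,1-b]$. Slightly negative weights are admitted so that $\lambda=0$ is an interior point of $J$.

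Recall from [12] that

$$\mathsf{AV@R}_\alpha[Z]=\min_{\eta}\big\{\eta+\alpha^{-1}\mathbb E[Z-\eta]_+\big\}=\max\big\{\mathbb E[\zeta Z]:0\le\zeta\le\alpha^{-1},\ \mathbb E\zeta=1\big\}.$$

So $\mathcal R_\lambda[Z]$ is the maximum, or for $\lambda<0$ the minimum, of $\mathbb E[(1-\lambda+\lambda\zeta)Z]$ over these $\zeta$. For $\lambda\in J$ the densities $1-\lambda+\lambda\zeta$ lie in $[b,2/\alpha]$. Therefore

$$|\mathcal R_\lambda[Z]-\mathcal R_\lambda[Z']|\le\tfrac2\alpha\,\mathbb E|Z-Z'|,\qquad \mathcal R_\lambda[Z+Y]\ge\mathcal R_\lambda[Z]+b\,\mathbb EY\quad\text{if }Y\ge0.\tag{2.1}$$

By law invariance, the first inequality holds for every coupling of $Z$ and $Z'$. The risk premium $\mathcal D:=\mathsf{AV@R}_\alpha-\mathbb E$ satisfies

$$\mathcal R_{\lambda+s}=\mathcal R_\lambda+s\mathcal D,\qquad \mathcal D[Z]\ge\tfrac{1-\alpha}2\,\mathbb E|Z-\mathbb EZ|.\tag{2.2}$$

For the inequality, take $\zeta=1+(1-\alpha)(\mathbf 1_S-\Pr(S))$ with $S=\{Z>\mathbb EZ\}$.

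For a bounded continuous function $W$ and a distribution $Q$ of $\xi$, define

$$Z_W(x,u):=c(x,u,\xi)+\gamma W(F(x,u,\xi)),\qquad \mathcal T^Q_\lambda W(x):=\min_{u\in\mathcal U}\mathcal R^Q_\lambda[Z_W(x,u)].$$

The operator $\mathcal T^Q_\lambda$ is a monotone $\gamma$-contraction on bounded continuous functions. Its fixed point is the value function $V^Q_\lambda$ (cf. [10]); for $\lambda<0$ we take this as the definition. We omit the superscript when $Q=P$, and use a hat when $Q=\hat P_N$. Iterating the operator gives

$$\mathcal T^Q_\lambda W\le W+s\ \Rightarrow\ V^Q_\lambda\le W+sH,\qquad \mathcal T^Q_\lambda W\ge W-s\ \Rightarrow\ V^Q_\lambda\ge W-sH.\tag{2.3}$$

In particular $v_\lambda(x)\in[0,1]$ is nondecreasing in $\lambda\in J$.

We begin with an elementary case, which needs no further assumptions on the system.

**Proposition 2.1** *Suppose that $Q$ has a density with $|dQ/dP-1|\le\delta$. Let $s:=4\delta/(\alpha(1-\alpha))$. If $\lambda\pm s\in J$, then $v_{\lambda-s}\le v^Q_\lambda\le v_{\lambda+s}$.*

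**Proof.** Apply (2.1) to a maximal coupling of $P$ and $Q$, and then use (2.2):

$$|\mathcal R^Q_\lambda[Z]-\mathcal R_\lambda[Z]|\le\tfrac2\alpha\int|Z-\mathbb E_PZ|\,d|Q-P|\le s\,\mathcal D[Z].$$

Hence $\mathcal T_{\lambda-s}\le\mathcal T^Q_\lambda\le\mathcal T_{\lambda+s}$, and (2.3) applies. ∎

If $P$ has finite support, this gives (1.2) with $s=O_p(N^{-1/2})$, where the constant depends on the smallest atom. For general $P$ the displayed inequality fails, since $Z$ may vary only on an event that the sample misses. We handle this under the following assumptions.

We write $|\cdot|$ for a fixed norm on $\mathbb R^n$ and for the Euclidean norm on $\mathbb R^d$. Let $B(x,\rho):=\{z\in\mathcal X:|z-x|\le\rho\}$, and let $L>0$ be a constant.

**(A1)** The mappings $c$ and $F$ are $L$-Lipschitz in $\xi$. For all $x,y\in\mathcal X$ with $|x-y|>1$ there is $z\in B(x,1)$ with $|z-y|=|x-y|-1$.

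**(A2)** $|F(x,u,\xi)-x|\le L(1+|\xi|)$, and $M(t):=\mathbb E e^{t|\xi|}<\infty$ for all $t>0$.

**(A3)** For every $\rho>0$ there is $q(\rho)>0$ such that $\Pr\{F(x,u,\xi)\in B(z,\rho)\}\ge q(\rho)$ for all $x\in\mathcal X$, $u\in\mathcal U$ and $z\in B(x,2)$.

**(A4)** For every $t>0$ there is $L_t$ with the following property. For all $x,u$ and $x'\in B(x,1)$, some pair $(\xi,\xi')$ with both marginals $P$ satisfies

$$\mathbb E|c(x,u,\xi)-c(x',u,\xi')|+\mathbb E\Big[\big(e^{t|\xi|}+e^{t|\xi'|}\big)\mathbf 1\{F(x,u,\xi)\ne F(x',u,\xi')\}\Big]\le L_t|x-x'|.$$

The geometric part of (A1) holds for convex sets. It also holds for boxes in $\mathbb Z^n$ with the $\ell_1$ norm, and there (A4) follows from (A2) by taking $\xi'=\xi$.

Unless stated otherwise, *constants* depend only on $\alpha,\bar\lambda,d,L$ and the functions $M(\cdot)$, $q(\cdot)$ and $t\mapsto L_t$. They never depend on $\gamma$, $\lambda$, $N$ or the size of $\mathcal X$. The letter $C$ denotes a constant that may change from line to line.

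Put

$$A:=2\log\frac{8}{b\,q(1/2)},\qquad a:=(A+1)L,\qquad \Psi(\xi):=e^{a|\xi|}\xi .$$

Let $\delta(Q)$ be the infimum of $\mathbb E|\Psi(\xi)-\Psi(\xi')|$ over couplings of $\xi\sim P$ and $\xi'\sim Q$. This is the Wasserstein distance of order one between the images of $P$ and $Q$ under $\Psi$. We have

$$|\xi-\xi'|\,e^{a\max\{|\xi|,|\xi'|\}}\le2|\Psi(\xi)-\Psi(\xi')|.\tag{2.4}$$

Indeed, if $|\xi|\ge|\xi'|$ then $\Psi(\xi)-\Psi(\xi')=e^{a|\xi|}(\xi-t\xi')$ for some $t\in(0,1]$, and $(1-t)|\xi'|\le|\xi-t\xi'|$.

**Lemma 2.1** *Assume (A1)–(A4). There is a constant $C_1$ such that the following holds for $\lambda\in J$, $x\in\mathcal X$, $\beta\ge1$ and bounded continuous $Y$.*

*(i) If $|Y(z)-Y(x)|\le\beta e^{(A+1)|z-x|}$ for all $z$, then $|\mathcal T_\lambda Y(x')-\mathcal T_\lambda Y(x)|\le C_1\beta|x'-x|$ for $x'\in B(x,1)$.*

*(ii) If for all $z,z'$*

$$|Y(z)-Y(z')|\le\beta\,|z-z'|\,e^{(A+1)\max\{|z-x|,|z'-x|\}},\tag{2.5}$$

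*then $|\mathcal R^Q_\lambda[Z_Y(x,u)]-\mathcal R_\lambda[Z_Y(x,u)]|\le C_1\beta\,\delta(Q)$ for all $u$ and $Q$.*

**Proof.** (i) Fix $u$ and use the coupling of (A4) with $t=a$. By (A2), the values of $Y$ at the two successor states differ by at most $C\beta(e^{a|\xi|}+e^{a|\xi'|})$. They agree when the successor states coincide. Apply (2.1) and minimize over $u$.

(ii) By (A1), (A2) and (2.4), the values of $Z_Y(x,u)$ at $\xi$ and $\xi'$ differ by at most $C\beta|\Psi(\xi)-\Psi(\xi')|$. Apply (2.1). ∎

We measure errors against a local scale. For bounded continuous $W$ define

$$\omega(y):=1+\max_{z\in B(y,1)}|W(z)-W(y)|,\qquad \Phi_W(x):=\sup_{y\in\mathcal X}\omega(y)e^{-A|x-y|}.$$

Then $\Phi=\Phi_W$ satisfies $1\le\Phi\le1+\sup W-\inf W$, and

$$\Phi(z)\le e^{A|z-x|}\Phi(x),\qquad |W(z)-W(x)|\le e^{(A+1)|z-x|}\Phi(x).\tag{2.6}$$

The first inequality follows from the triangle inequality, and shows that $\Phi$ is continuous. For the second, put $\ell=|z-x|$. By (A1), one can go from $x$ to $z$ in at most $1+\ell$ steps of length at most one, each starting in $B(x,\ell)$. Each step changes $W$ by at most $e^{A\ell}\Phi(x)$.

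The next lemma is the main step. At every state, either the risk premium is comparable to $\Phi$, or $\Phi$ grows in expectation by a large factor.

**Lemma 2.2** *Assume (A1)–(A4). There is a constant $K\ge1$ with the following property. Let $\lambda\in J$, let $W$ be bounded and continuous, put $\Phi=\Phi_W$, and suppose that $|\mathcal T_\lambda W-W|\le\Phi/K$. Then for all $(x,u)$,*

$$K\big(\mathcal D[Z_W(x,u)]+1\big)+\gamma b\,\mathbb E\,\Phi(F(x,u,\xi))\ \ge\ 2\Phi(x).\tag{2.7}$$

*Consequently, for $s\ge0$ and $\theta:=s/K$,*

$$\mathcal R_{\lambda-s}[Z_{W-\theta\Phi}(x,u)]\le\mathcal R_\lambda[Z_W(x,u)]-2\theta\Phi(x)+s\quad\text{if }\lambda-s\in J,\tag{2.8}$$

$$\mathcal R_{\lambda+s}[Z_{W+\theta\Phi}(x,u)]\ge\mathcal R_\lambda[Z_W(x,u)]+2\theta\Phi(x)-s\quad\text{if }\lambda+s\in J.\tag{2.9}$$

**Proof.** Put

$$\rho:=\min\Big\{1,\frac{e^{-3A}}{16C_1}\Big\},\qquad K:=32\max\Big\{e^{3A},\frac1{(1-\alpha)q(\rho)}\Big\}.$$

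Fix $(x,u)$ and write $F=F(x,u,\xi)$, $Z=Z_W(x,u)$. Choose $y$ with $\omega(y)e^{-A|x-y|}\ge\Phi(x)/2$. Both terms on the left of (2.7) are nonnegative, so it suffices to bound one of them.

*Case $|x-y|>1$.* Take $z$ as in (A1). With probability at least $q(1/2)$ we have $F\in B(z,1/2)$. On this event $|F-y|\le|x-y|-1/2$, and so $\Phi(F)\ge e^{A/2}\Phi(x)/2$. Since $\gamma\ge1/2$,

$$\gamma b\,\mathbb E\Phi(F)\ge\tfrac14\,b\,q(1/2)\,e^{A/2}\,\Phi(x)=2\Phi(x).$$

*Case $|x-y|\le1$.* There is $z\in B(y,1)$ with $|W(z)-W(y)|\ge\Phi(x)/2-1$. Both $y$ and $z$ lie in $B(x,2)$. Let $w\in\{y,z\}$ and $w'\in B(w,\rho)$. By Lemma 2.1(i), (2.6) and the assumption on $W$,

$$|W(w')-W(w)|\le C_1\rho\,\Phi(w)+\frac{\Phi(w)+\Phi(w')}K\le e^{3A}\Big(C_1\rho+\frac2K\Big)\Phi(x)\le\frac{\Phi(x)}8.$$

Each of the events $\{F\in B(y,\rho)\}$ and $\{F\in B(z,\rho)\}$ has probability at least $q(\rho)$. All values of $Z$ on one of them exceed all values on the other by at least

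$$\gamma\big(\Phi(x)/4-1\big)-1\ge\Phi(x)/8-2.$$

It follows that $\mathbb E|Z-\mathbb EZ|\ge q(\rho)(\Phi(x)/8-2)$. By (2.2),

$$\mathcal D[Z]+1\ge(1-\alpha)q(\rho)\Phi(x)/16\ge2\Phi(x)/K.$$

This proves (2.7). Finally, (2.1) and (2.2) give

$$\mathcal R_{\lambda-s}[Z-\gamma\theta\Phi(F)]\le\mathcal R_\lambda[Z]-\theta\big(K\mathcal D[Z]+\gamma b\,\mathbb E\Phi(F)\big),$$

and (2.8) follows from (2.7). Reversing the signs gives (2.9). ∎

**Theorem 2.1** *Assume (A1)–(A4). There is a constant $C_0$ such that for every distribution $Q$ on $\Xi$, every $s\ge C_0\delta(Q)$, every $\lambda$ with $\lambda\pm s\in J$, and all $\gamma\in[1/2,1)$ and $x\in\mathcal X$,*

$$v_{\lambda-s}(x)-s\le v^Q_\lambda(x)\le v_{\lambda+s}(x)+s.$$

**Proof.** Since $\lambda\pm s\in J$, we have $s\le1$. Put $\theta:=s/K$, $W:=V_{\lambda+s}$, $\Phi:=\Phi_W$ and $Y:=W-\theta\Phi$.

We check that $Y$ satisfies (2.5) at every $x$, with $\beta=C\Phi(x)$. For $|z-z'|>1$ this follows from (2.6). For $|z-z'|\le1$, Lemma 2.1(i) applied to $W=\mathcal T_{\lambda+s}W$, together with (2.6), gives

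$$|Y(z)-Y(z')|\le(C_1+e^A)\,|z-z'|\,\Phi(z)\le C|z-z'|\,e^{A|z-x|}\Phi(x).$$

If $C_0$ is large enough, Lemma 2.1(ii) now yields, for all $(x,u)$,

$$\big|\mathcal R^Q_\lambda[Z_Y(x,u)]-\mathcal R_\lambda[Z_Y(x,u)]\big|\le\theta\,\Phi(x).\tag{2.10}$$

Apply (2.8) with $\lambda+s$ in place of $\lambda$, use (2.10), and minimize over $u$:

$$\mathcal T^Q_\lambda Y\le W-2\theta\Phi+s+\theta\Phi=Y+s.$$

By (2.3), $V^Q_\lambda\le Y+sH\le V_{\lambda+s}+sH$.

For the lower bound take $W:=V_{\lambda-s}$, $\Phi:=\Phi_W$ and $Y:=W+\theta\Phi$. Then (2.10) holds for the same reason, and (2.9) gives $\mathcal T^Q_\lambda Y\ge Y-s$. Hence $V^Q_\lambda\ge V_{\lambda-s}-sH$. ∎

The theorem can also be read in reverse. If $s\ge C_0\delta(\hat P_N)$ and $\lambda\pm2s\in J$, then $\hat v_{\lambda-s}-s\le v_\lambda\le\hat v_{\lambda+s}+s$. So two SAA problems bracket the true value at every such $\lambda$, including $\lambda=0$, for all $\gamma$ at once.

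### 2.1 Sample size

Define

$$r_N:=\begin{cases}N^{-1/2}&\text{if }d=1\text{ or }\Xi\subset\mathbb Z^d,\\ N^{-1/2}\log(1+N)&\text{otherwise, if }d=2,\\ N^{-1/d}&\text{otherwise.}\end{cases}$$

**Theorem 2.2** *Assume (A1)–(A4) and put $s_N:=C_0\delta(\hat P_N)$. Then $\mathbb Es_N\le Cr_N$, and the following holds for every $\gamma\in[1/2,1)$ and $x_0\in\mathcal X$.*

*(i) The averaged relative error satisfies*

$$\mathbb E\int_0^{\bar\lambda}|\hat v_\lambda(x_0)-v_\lambda(x_0)|\,d\lambda\le Cr_N.\tag{2.11}$$

*(ii) For each $\varepsilon>0$ there is a set of at most $1/\varepsilon$ points, depending on $\gamma$ and $x_0$ but not on $N$ or the sample, with the following property. If $\lambda\pm s_N\in J$ and $\lambda$ is farther than $s_N$ from this set, then $|\hat v_\lambda(x_0)-v_\lambda(x_0)|\le\varepsilon+s_N$.*

*(iii) If $c$ and $F$ are also $L$-Lipschitz in $(x,u)$, then $r_N$ in (2.11) can be replaced by $\sqrt{\log(NH)/N}$. The constant then depends in addition on $n$, $m$ and the diameter of $\mathcal U$.*

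**Proof.** By [5, Theorem 1], for a distribution on $\mathbb R^d$ with finite third moment, the expected Wasserstein distance of order one to its empirical measure is at most a constant times $N^{-1/2}$, $N^{-1/2}\log(1+N)$ or $N^{-1/d}$, for $d=1$, $d=2$ or $d\ge3$. The constant depends only on $d$ and that moment. We apply this to $\Psi(\xi)$. If $\Xi\subset\mathbb Z^d$, a maximal coupling gives instead

$$\mathbb E\,\delta(\hat P_N)\le N^{-1/2}\sum_{\xi\in\Xi}|\Psi(\xi)|\,P(\{\xi\})^{1/2},$$

and the sum is bounded by a constant because of (A2). Thus $\mathbb Es_N\le Cr_N$.

Write $s=s_N$ and omit $x_0$. Theorem 2.1 and monotonicity in $\lambda$ give

$$|\hat v_\lambda-v_\lambda|\le v_{\lambda+s}-v_{\lambda-s}+s.\tag{2.12}$$

(i) If $s\le s_0:=\min\{\alpha/2,b\}$, then (2.12) holds on $[0,\bar\lambda]$, and

$$\int_0^{\bar\lambda}(v_{\lambda+s}-v_{\lambda-s})\,d\lambda=\int_{\bar\lambda-s}^{\bar\lambda+s}v_\lambda\,d\lambda-\int_{-s}^{s}v_\lambda\,d\lambda\le2s.\tag{2.13}$$

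If $s>s_0$, the integral in (2.11) is at most $1\le s/s_0$. Take expectations.

(ii) Use the points $\lambda_k:=\inf\{\lambda\in J:v_\lambda\ge k\varepsilon\}$ for integers $1\le k\le1/\varepsilon$, omitting those $k$ for which the set is empty. If $v_{\lambda+s}-v_{\lambda-s}>\varepsilon$, then $v_{\lambda-s}<k\varepsilon\le v_{\lambda+s}$ for some $k$. Hence $|\lambda-\lambda_k|\le s$.

(iii) Fix $\lambda\in[0,\bar\lambda]$. We now use the deterministic values $\theta:=C_2\sqrt{\log(NH)/N}$ and $s:=K\theta$, with $C_2\ge2$ chosen below. We may assume $s\le s_0$. Let $Y$ be either of the two functions in the proof of Theorem 2.1, with its associated $\Phi$. They do not depend on the sample. Put $B_0:=B(x_0,3H\sqrt N)$.

*Step 1: with probability at least $1-C/N$, (2.10) holds on $B_0\times\mathcal U$ for $Q=\hat P_N$.*

Let $G(\xi):=e^{a|\xi|}$ and $\Omega_0:=\{\mathbb E_{\hat P_N}G^2\le2\mathbb E_PG^2\}$. By Chebyshev's inequality, $\Pr(\Omega_0^c)\le C/N$. By (2.5), moving $(x,u)$ by at most $1/N$ changes $Z_Y(x,u)$ by at most $CG\,\Phi(x)/N$. So on $\Omega_0$ we may restrict to a $1/N$-net of $B_0\times\mathcal U$, at the cost of an error $C\Phi(x)/N$ and a constant factor.

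For a point of the net put $f:=(Z_Y(x,u)-\gamma Y(x))/\Phi(x)$. Then $|f|\le CG$ by (2.6). In the minimization formula for $\mathsf{AV@R}_\alpha[f]$, the minimizer is a quantile and satisfies $|\eta|\le\mathbb E|f|/\min\{\alpha,1-\alpha\}$. On $\Omega_0$ this is at most $C$ under both $P$ and $\hat P_N$. It therefore suffices to compare the expectations of the functions $f$ and $[f-\eta]_+$, with $\eta$ in a $1/N$-net of $[-C,C]$.

These functions form a set $\mathcal F$ of at most $(NH)^C$ elements, each bounded by $CG$. The symmetrization inequality [15, Lemma 2.3.7] states that, if $Nt^2\ge8\max_{\varphi\in\mathcal F}\operatorname{Var}\varphi$, then

$$\Pr\Big\{\max_{\varphi\in\mathcal F}|\mathbb E_{\hat P_N}\varphi-\mathbb E_P\varphi|>t\Big\}\le4\Pr\Big\{\max_{\varphi\in\mathcal F}\Big|\frac1N\sum_{j=1}^N\epsilon_j\varphi(\xi^j)\Big|>\frac t4\Big\}.$$

Here $\xi^j$ are the sample points and $\epsilon_j$ are independent random signs. By Hoeffding's inequality conditional on the sample, the right side is at most $4\Pr(\Omega_0^c)+8|\mathcal F|e^{-Nt^2/C}$. Take $t=C\sqrt{\log(NH)/N}$. None of these constants depends on $C_2$, so a large $C_2$ completes the step.

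*Step 2: localization.* Work on the event of Step 1, intersected with $\Omega_0$, and let $\psi(x):=\theta|x-x_0|$. By (A2) and (2.1),

$$\hat{\mathcal T}_\lambda(Y+\psi)\le\hat{\mathcal T}_\lambda Y+\psi+C\theta,\qquad \hat{\mathcal T}_\lambda(Y-\psi)\ge\hat{\mathcal T}_\lambda Y-\psi-C\theta.$$

Put $s':=s+C\theta$. Outside $B_0$ we have $\psi\ge3H$, while $\theta\Phi\le2H$ everywhere.

For $Y=V_{\lambda+s}-\theta\Phi$, the proof of Theorem 2.1 gives $\hat{\mathcal T}_\lambda Y\le Y+s$ on $B_0$. Hence $Y':=Y+\psi+s'H$ satisfies $\hat{\mathcal T}_\lambda Y'\le Y'$ on $B_0$, and $Y'\ge H$ outside $B_0$. Also $\hat{\mathcal T}_\lambda H\le H$. So $\hat{\mathcal T}_\lambda\min\{Y',H\}\le\min\{Y',H\}$ on $\mathcal X$, and (2.3) gives

$$\hat v_\lambda(x_0)\le v_{\lambda+s}(x_0)+s'.$$

For $Y=V_{\lambda-s}+\theta\Phi$, the same argument with $\max\{Y-\psi-s'H,0\}$ gives $\hat v_\lambda(x_0)\ge v_{\lambda-s}(x_0)-s'$. The relative error never exceeds one, so Fubini's theorem and (2.13) finish the proof. ∎

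When $r_N=N^{-1/2}$, a sample of size $O(\varepsilon^{-2})$ therefore gives averaged relative error $\varepsilon$, whatever the discount factor. Suppose in addition that $N^{1/2}(\hat V_\lambda(x_0)-V_\lambda(x_0))$ has a limit law $\mathcal N(0,\sigma_\lambda^2)$ for almost every $\lambda$. Then Fatou's lemma gives

$$\int_0^{\bar\lambda}\sigma_\lambda\,d\lambda\le C(1-\gamma)^{-1}.$$

This is the growth rate of the standard error proposed in [11].

### 2.2 Policies

The function $\hat V_\lambda$ need not be regular on small scales. To construct a policy we therefore interpolate, as a grid method would.

For $h\in(0,1/2]$, let $\mathcal I$ be a monotone operator on bounded continuous functions that commutes with adding constants. Assume that, for all $x$ and $x'\in B(x,h)$,

$$\begin{aligned}|\mathcal IW(x)-W(x)|&\le\max_{z\in B(x,h)}|W(z)-W(x)|,\\ |\mathcal IW(x')-\mathcal IW(x)|&\le L'h^{-1}|x'-x|\max_{z\in B(x,2h)}|W(z)-W(x)|.\end{aligned}\tag{2.14}$$

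An example is multilinear interpolation on a box tiled by cubes of diameter $h$. For any $\mathcal X$ one can take $\mathcal IW(x):=h^{-1}\int_0^h\max_{B(x,\rho)}W\,d\rho$, with $L'=2$.

For a Borel policy $\pi$, let $V^\pi_\lambda=Hv^\pi_\lambda$ be its true cost. This is the bounded fixed point of $\mathcal T^\pi_\lambda W(x):=\mathcal R_\lambda[Z_W(x,\pi(x))]$.

**Theorem 2.3** *Assume (A1)–(A4) and (2.14). There is a constant $C_3\ge1$, depending also on $L'$, with the following property. Let $s\ge C_3(h+\delta(\hat P_N)/h)$ and $\lambda,\lambda+2s\in J$. Let $W$ be the bounded solution of $W=\hat{\mathcal T}_{\lambda+s}\mathcal IW$, and let $\pi$ be a Borel selection of the minimizers in this equation. Then for all $\gamma\in[1/2,1)$ and $x\in\mathcal X$,*

$$v^\pi_\lambda(x)-v_\lambda(x)\le v_{\lambda+2s}(x)-v_\lambda(x)+2s.\tag{2.15}$$

**Proof.** The operator $\hat{\mathcal T}_{\lambda+s}\mathcal I$ is a contraction, so $W$ exists and is continuous. Put $\Phi:=\Phi_W$, $\delta:=\delta(\hat P_N)$ and $\theta:=s/K\le1/K$.

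By (2.6) and (2.14), the function $\mathcal IW$ satisfies the hypothesis of Lemma 2.1(i) with $\beta=3\Phi(x)$. It also satisfies (2.5) with $\beta=C\Phi(x)/h$. To see this, use the second line of (2.14) when $|z-z'|\le h$, and the preceding growth bound otherwise. Hence

$$\big|\hat{\mathcal R}_{\lambda+s}[Z_{\mathcal IW}(x,u)]-\mathcal R_{\lambda+s}[Z_{\mathcal IW}(x,u)]\big|\le C(\delta/h)\,\Phi(x).$$

Together with Lemma 2.1(i), this gives $|W(x')-W(x)|\le C(h+\delta/h)\Phi(x)$ for $x'\in B(x,h)$. By (2.14), $|\mathcal IW-W|\le C(h+\delta/h)\Phi$. Moreover $\mathbb E\Phi(F(x,u,\xi))\le C\Phi(x)$ by (A2) and (2.6). Using (2.1), we conclude for large $C_3$ that

$$\big|\hat{\mathcal R}_{\lambda+s}[Z_{\mathcal IW}(x,u)]-\mathcal R_{\lambda+s}[Z_W(x,u)]\big|\le\theta\,\Phi(x)\quad\text{for all }(x,u).$$

Thus $|\mathcal T_{\lambda+s}W-W|\le\theta\Phi$ and $\mathcal T^\pi_{\lambda+s}W\le W+\theta\Phi$. Lemma 2.2, applied at $\lambda+s$, yields

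$$\mathcal T^\pi_\lambda(W-\theta\Phi)\le W-\theta\Phi+s,\qquad \mathcal T_{\lambda+2s}(W+\theta\Phi)\ge W+\theta\Phi-s.$$

By (2.3), which also holds for $\mathcal T^\pi_\lambda$, we get $V^\pi_\lambda\le W+sH\le V_{\lambda+2s}+2sH$. ∎

Given $s\in(0,b/2]$, take $h:=s/(2C_3)$. By Markov's inequality, the hypothesis on $s$ holds with probability at least $1-Cr_N/s^2$. The right side of (2.15) has integral at most $4s$ over $\lambda\in[0,\bar\lambda]$. So neither the sample size nor the mesh has to change as $\gamma\uparrow1$.

## 3 Inventory model

Let $x_t$ be the stock levels at $n$ locations, and let $\xi_t\in\Xi=\mathbb R^n$ be the net demands. Suppose that

$$x_{t+1}=\Pi_{\mathcal X}\big(x_t+g(x_t,u_t)-\xi_t\big),\tag{3.1}$$

where $\Pi_{\mathcal X}$ is the Euclidean projection onto a closed convex set. The choice $\mathcal X=\mathbb R^n$ models backlogging, the orthant models lost sales, and a box adds storage limits.

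The continuous function $g$ describes production and transshipment. It takes values in a compact set $\mathcal G$, which expresses the capacity limits. The cost need not be convex. Set-up costs are allowed, since $\mathcal U$ may have isolated points.

**Theorem 3.1** *Suppose that $g$ is $L$-Lipschitz in $x$, and that $c\in[0,1]$ is $L$-Lipschitz in $(x,\xi)$. Suppose that $P$ has a $C^1$ density $p$ which is positive on $\mathcal G$, and that $\int e^{t|\xi|}(p+|\nabla p|)\,d\xi<\infty$ for all $t>0$. Then (A1)–(A4) hold with constants that depend only on $L$, $\mathcal G$ and $p$. In particular, Theorems 2.1, 2.2(i)–(ii) and 2.3 apply, uniformly in $\gamma$ and in $\mathcal X$.*

**Proof.** After a change of the unit of length, $p$ is bounded away from zero within distance $3$ of $\mathcal G$. The projection is nonexpansive and fixes $\mathcal X$, which gives (A1) and (A2).

Let $z\in B(x,2)$ and $\rho\le1$. The next state lies in $B(z,\rho)$ whenever $|\xi-(x+g(x,u)-z)|\le\rho$. This ball of demands lies within distance $3$ of $\mathcal G$, so (A3) holds.

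For (A4), put $w:=x'+g(x',u)-x-g(x,u)$, so that $|w|\le(1+L)|x-x'|$. Couple $\xi+w$ and $\xi'$ maximally. When they coincide, the next states coincide and the costs differ by at most $C|x-x'|$. On the complementary event the costs differ by at most one, and $\xi$ and $\xi'$ have subprobability densities $[p-p(\cdot+w)]_+$ and $[p-p(\cdot-w)]_+$. Finally,

$$\int e^{t|\xi|}\,|p(\xi)-p(\xi\pm w)|\,d\xi\le|w|\,e^{t|w|}\int e^{t|\xi|}\,|\nabla p(\xi)|\,d\xi .$$

This gives (A4). ∎

Every nondegenerate Gaussian demand qualifies. Capacity may exceed, equal or fall short of mean demand. For bounded demand, positivity of $p$ on $\mathcal G$ requires every feasible supply to lie in the interior of the demand range. The uncapacitated model of [11] is outside this class; it is solved there in closed form.

## 4 Lower bounds

We use the standard two point inequality. If two laws of the sample are at total variation distance at most $1/2$, then every estimator $S$ and all numbers $v,v'$ satisfy

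$$\mathbb E|S-v|+\mathbb E'|S-v'|\ge|v-v'|/2.\tag{4.1}$$

For $N$ Gaussian observations with identity covariance and means at distance $\Delta$, the total variation distance is at most $\sqrt N\Delta/2$.

The examples below have no controls. Those of Propositions 4.1 and 4.2 are special cases of (3.1), with demand $-\xi$. They satisfy (A1)–(A4) uniformly in the parameter $\mu$.

### 4.1 Risk neutral case

One might hope to average over the noise distribution instead of the risk weight. This fails for a single fixed problem.

**Proposition 4.1** *Let $\mathcal X=\mathbb R^2$, $F=x+\xi$ and $P_\mu=\mathcal N((\mu,1),I)$. There are a Lipschitz cost $c:\mathbb R^2\to[0,1]$, a number $\varepsilon_0>0$ and horizons $H_k\to\infty$ such that, for $H=H_k$ with $k$ large, every estimator $S$ based on $N\le H/10$ observations satisfies*

$$\int_0^1\mathbb E_\mu\big|S-v_0^{P_\mu}(0)\big|\,d\mu\ge\varepsilon_0.$$

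**Proof.** Let $\chi:\mathbb R^2\to[0,1]$ be Lipschitz and positive exactly on $(-4,4)\times(1,2)$. Put $H_k:=4^{k^2}$ and, for $x=(y,z)$,

$$c(x):=\frac12\sum_{k\ge1}\chi(x/H_k)\big(1+\cos(\sqrt{H_k}\,y/z)\big).$$

The terms have disjoint supports and uniformly bounded Lipschitz constants, so $c$ is Lipschitz.

Let $H=H_k\to\infty$, $\mu_k\to\mu\in[0,1]$ and $t=\lfloor\tau H\rfloor$ with $\tau>0$. Under $P_{\mu_k}$ we have $x_t/H\to\tau(\mu,1)$ in probability, so only the $k$-th term contributes in the limit. Also $\sqrt H(y_t/z_t-\mu_k)$ converges in law to $\mathcal N(0,(1+\mu^2)/\tau)$.

The normalized value equals $\int_0^\infty\gamma^{\lfloor\tau H\rfloor}\,\mathbb Ec(x_{\lfloor\tau H\rfloor})\,d\tau$. By dominated convergence, uniformly in $\mu\in[0,1]$,

$$v_0^{P_\mu}(0)=f_0(\mu)+f_1(\mu)\cos(\sqrt H\mu)+o(1),$$

where

$$f_0(\mu)=\frac12\int_1^2e^{-\tau}\chi(\tau\mu,\tau)\,d\tau,\qquad f_1(\mu)=\frac12\int_1^2e^{-\tau-(1+\mu^2)/(2\tau)}\chi(\tau\mu,\tau)\,d\tau.$$

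Both functions are continuous and positive. The values at $\mu$ and $\mu+\pi/\sqrt H$ therefore differ by $2f_1(\mu)|\cos(\sqrt H\mu)|+o(1)$. The corresponding sample laws are at distance at most $\pi/(2\sqrt{10})<1/2$.

Integrate (4.1) over $\mu\in[0,1/2]$, and note that $\int_0^{1/2}|\cos(\sqrt H\mu)|\,d\mu\to1/\pi$. The claim follows with $\varepsilon_0=\min f_1/7$. ∎

Take $S$ to be the normalized SAA value with $N=\lfloor H_k/10\rfloor$. By Fatou's lemma, for a set of $\mu$ of positive measure the expected relative error has upper limit at least $\varepsilon_0$ as $k\to\infty$. So the risk neutral assertion of [11] fails for a fixed bounded Lipschitz cost and a fixed Gaussian distribution. For the same system, the error averaged over $\lambda$ is $O(N^{-1/2}\log(1+N))$ uniformly in $\gamma$.

### 4.2 Risk averse case

Any prescribed risk weight can be exceptional.

**Proposition 4.2** *Fix $\lambda_0\in[0,1)$. Let $\mathcal X=\mathbb R$, $F=x+\xi$, $c=\min\{1,[x]_+\}$ and $P_\mu=\mathcal N(\mu-\lambda_0\kappa_\alpha,1)$, where $\kappa_\alpha$ is the $\mathsf{AV@R}_\alpha$ of a standard normal variable. There is $\varepsilon_0>0$ such that, for large $H$ and $N\le H/4$, every estimator of $v^{P_\mu}_{\lambda_0}(0)$ has expected error at least $\varepsilon_0$ at one of the two points $\mu=\pm H^{-1/2}$.*

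**Proof.** The Bellman operator preserves nondecreasing functions. On nondecreasing functions of $\xi$, the functional $\mathcal R_{\lambda_0}$ is an expectation. Its density with respect to $P_\mu$ is $1-\lambda_0+\lambda_0\alpha^{-1}\mathbf 1\{\xi\ge\xi_\alpha\}$, where $\xi_\alpha$ is the $(1-\alpha)$-quantile.

Under this density the increments have mean $\mu$, and their centered law does not depend on $\mu$. Let $\sigma^2$ be its variance. By the classical CLT, the normalized values at $\mu=\pm H^{-1/2}$ converge to

$$\int_0^\infty e^{-\tau}\Pr\{\mathcal N(0,1)\le\pm\sqrt\tau/\sigma\}\,d\tau .$$

These two limits differ, and (4.1) applies. ∎

Finally, the exponential moments in our assumptions cannot be replaced by polynomial moments of all orders. Let $P$ have density proportional to $\exp(-(1+\xi^2)^{1/4})$ on $\mathbb R$, and fix $\kappa>2\mathbb E|\xi|/\alpha$. For $\ell\ge1$ put

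$$\mathcal X=[0,\infty),\qquad F=[x+g(x)+\xi]_+,\qquad c=\min\{1,[x-\ell]_+\},$$

where $g=-\kappa$ on $[0,\ell]$, $g=\kappa$ on $[\ell+1,\infty)$, and $g$ is affine in between. Uniformly in $\ell$, these systems satisfy (A1), (A3), the first part of (A2), and (A4) with $t=0$.

**Proposition 4.3** *In these systems let $H:=\ell/\Pr\{\xi\ge2\ell+\kappa\}$. Then for every $N$,*

$$\liminf_{\ell\to\infty}\ \mathbb E\inf_{0\le\lambda\le\bar\lambda}|\hat v_\lambda(0)-v_\lambda(0)|\ge1/2.$$

**Proof.** Under $P$, a disturbance of size at least $2\ell+\kappa$ occurs after an expected time $H/\ell$. It moves the state to $[2\ell,\infty)$. The positive drift then keeps the state above $\ell+1$ forever, with probability tending to one. Hence $v_\lambda(0)\ge v_0(0)\to1$.

By Markov's inequality, with probability at least $1/2$ the empirical $\mathsf{AV@R}_\alpha$ of $\xi$ is less than $\kappa$. For such a sample there is $t>0$, independent of $\ell$, for which the empirical $\mathsf{AV@R}_\alpha$ of $e^{t(\xi-\kappa)}$ is at most one. Put

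$$W(x):=H\min\{1,\ e^{t(x-\ell)}+He^{-t\ell}\}.$$

We have $\hat{\mathcal T}_\lambda W\le H$ everywhere, and $W=H$ on $[\ell,\infty)$. For $x<\ell$ the cost is zero and $e^{tF}\le e^{t(x-\kappa+\xi)}+1$. Since $\gamma(1+H)\le H$,

$$\hat{\mathcal T}_\lambda W(x)\le\gamma H\big(e^{t(x-\ell)}+(1+H)e^{-t\ell}\big)\le H\big(e^{t(x-\ell)}+He^{-t\ell}\big).$$

Thus $\hat{\mathcal T}_\lambda W\le W$, and so $\hat v_\lambda(0)\le(1+H)e^{-t\ell}$ for all $\lambda\in[0,\bar\lambda]$. This tends to zero because $\log H=O(\sqrt\ell)$. Fatou's lemma completes the proof. ∎
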